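# Multi-Branch Split Closure and Helly Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Cornuéjols and Li showed that the split closure of a Mixed Integer Linear Program (MILP) is determined by relaxations with $r$ constraints, where $r$ is the rank of the constraint matrix. They asked what happens for disjunctions with more than two terms. We show that, for $r\ge 2t-1$, the $t$-branch split closure is determined by relaxations with at most $2^t(r-t+1)-r$ constraints, and that no smaller number works for all programs of rank $r$. For smaller ranks we give an upper bound, which is exact for the hull of a single disjunction when $r>t$. The upper bounds come from a theorem for arbitrary closed disjunctions, stated in terms of the Helly numbers of their affine sections. This theorem also gives the exact worst-case number of constraints for disjunctions with $q\ge2$ closed convex terms when $r\ge2$, and for the mixed integer hull when both kinds of variables are present.

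## 1 Introduction

Intersection cuts go back to Balas [3], who derived them from a disjunction and a basis of the linear programming relaxation. Cook, Kannan and Schrijver [8] later applied split disjunctions to the whole polyhedron and defined the split closure. For split disjunctions the two constructions are equally strong. Balas and Perregaard [5] proved this in the 0-1 case. Andersen, Cornuéjols and Li [1] proved it in general: if the constraint matrix has $n$ columns and rank $r$, the split closure is determined by the relaxations with $r$ linearly independent constraints. For other polyhedral two-term disjunctions they showed that $r+1$ constraints suffice, or $n$ when $r=n$. They left open the case of more terms.

The direct generalization of a split disjunction is the $t$-branch split disjunction of Li and Richard [12], which imposes $t$ splits at once. Dash, Günlük and Molinaro [9] showed that bases no longer suffice when $t=2$, the case of cross cuts. Balas and Kis [4] and Balas and Serra [6] studied which disjunctive cuts still come from a basis.

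In the positive direction, Conforti and Del Pia [7] considered the convex hull of a polyhedron minus the interior of a polyhedron with $q$ facets. They proved that relaxations with $n(q-1)$ constraints determine it. Aggregating the inequalities of each term extends their bound to $q$ polyhedral terms, and gives $n(2^t-1)$ for $t$-branch splits. We know of no better earlier bound.

We work with the program
$$\text{(MILP)}\qquad \min\{c^Tx : a_i^Tx\le b_i\ (i\in M),\ x_j\in\mathbb Z\ (j\in N_I)\},$$
where $x\in\mathbb R^n$, the set $M$ is finite and non-empty, and all $a_i\ne0$. The matrix $A$ with rows $a_i^T$ has rank $r$. For $S\subseteq M$, let $P(S):=\{x: a_i^Tx\le b_i,\ i\in S\}$, and let $r(S)$ be the rank of the rows in $S$. Write $P:=P(M)$.

We identify a disjunction with the closed set $F\subseteq\mathbb R^n$ of points that satisfy it. The question is for which $k$ we have
$$\operatorname{conv}(P\cap F)=\bigcap_{S\subseteq M,\ |S|\le k}\operatorname{conv}(P(S)\cap F).\tag{1}$$
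The inclusion $\subseteq$ always holds.

A *$t$-branch split disjunction* is a set
$$F=\bigcap_{j=1}^t\{x: (\pi^j)^Tx\le\pi^j_0\ \vee\ (\pi^j)^Tx\ge\pi^j_0+1\},\tag{2}$$
where $(\pi^j,\pi_0^j)\in\mathbb Z^{n+1}$ and $\pi^j$ vanishes outside $N_I$. Let $SC_t(S)$ be the intersection of the sets $\operatorname{conv}(P(S)\cap F)$ over all such $F$. The *$t$-branch split closure* is $SC_t:=SC_t(M)$, and $SC_1$ is the split closure.

Our first contribution is a decomposition theorem for every closed set $F$ (Theorem 1). Equation (1) holds when $k$ is the largest difference between the Helly number of $F\cap V$ and the dimension of $V$, over affine subspaces $V$ spanned by points of $F$. The disjunction may have infinitely many terms, and they need not be polyhedral.

Our second contribution is the extension of the split closure theorem of [1] to all $t$ (Theorems 2 and 3). For $r\ge2t-1$ it reads
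$$SC_t=\bigcap_{|S|\le 2^t(r-t+1)-r}SC_t(S),$$
and the number of constraints is best possible. This number is $r$ for split cuts and $3r-4$ for cross cuts. When $r=n$, it is smaller than the bound from [7] by $(t-1)2^t$. For every $r>t$, we also identify the exact number needed in (1) for a single $t$-branch split disjunction. It is given by an extremal problem on subcubes of $\{0,1\}^t$.

Section 2 contains the general theorem. Section 3 applies it to multi-branch splits, and section 4 gives the lower bounds. Section 5 treats disjunctions with $q$ convex terms and the mixed integer hull. Section 6 lists the cases that remain open. The lemmas are proved in appendix A, and appendix B has two small examples.

## 2 A decomposition theorem for closed disjunctions

In this section, $F\subseteq\mathbb R^n$ is any non-empty closed set. Its *Helly number* $h(F)$ is the least $h$ with the following property: whenever finitely many convex sets have no common point in $F$, some $h$ or fewer of them have no common point in $F$. If there is no such $h$, then $h(F)=\infty$.

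Let $\mathcal V(F)$ be the family of affine hulls of non-empty subsets of $F$, and define
$$\eta(F):=\sup_{V\in\mathcal V(F)}\big(h(F\cap V)-\dim V\big).\tag{3}$$
Taking $V$ to be a point shows that $\eta(F)\ge1$.

Closed convex sets $C_1,\dots,C_m$, with $m\ge2$, form a *critical family* for $(F,\bar x)$ if
$$\bar x\notin\operatorname{conv}\Big(F\cap\bigcap_{i=1}^mC_i\Big)\quad\text{and}\quad \bar x\in\operatorname{conv}\Big(F\cap\bigcap_{i\ne k}C_i\Big)\ \text{ for } k=1,\dots,m.$$
Since $m\ge2$, the point $\bar x$ then lies in every $C_i$.

**Theorem 1** *Let $F$ be non-empty and closed. For every $\bar x$, a critical family for $(F,\bar x)$ has at most $\eta(F)$ members. Consequently, (1) holds with $k=\eta(F)$.*

It is known that $h(F)-1$ constraints certify any one valid inequality, because the negation of the inequality can be treated as one more constraint (see [2, Proposition 1.2]). We replace the negation of an extreme valid inequality by $\dim V$ slightly tilted copies, none of which can be dropped. The first lemma finds the subspace $V$.

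**Lemma 1** *Suppose $(F,0)$ has a critical family with $m$ members. Then there are a linear subspace $V\in\mathcal V(F)$ with $\dim V\ge1$, and a critical family of compact sets $C_1,\dots,C_m\subseteq V$ for $(F,0)$, such that the linear span of $F\cap C_1\cap\dots\cap C_m$ is $V$.*

The second lemma provides the directions for tilting.

**Lemma 2** *Let $X\subseteq\mathbb R^\nu$, where $\nu\ge1$, and let $\alpha$ be an extreme point of $\{\gamma:\gamma^Tx\ge1\ \forall x\in X\}$. For every $\epsilon>0$ there are $y^1,\dots,y^\nu\in X$ and $u^1,\dots,u^\nu\in\mathbb R^\nu$ with*
$$\|u^j\|<\epsilon,\qquad (u^j)^Ty^j>\alpha^Ty^j-1,\qquad (u^j)^Ty^l=0\quad(l\ne j).$$

**Lemma 3** *The subspace $V$ of Lemma 1 satisfies $h(F\cap V)\ge m+\dim V$.*

After translating $\bar x$ to the origin, Lemmas 1 and 3 give the first claim of Theorem 1. For the second, let $\bar x\notin\operatorname{conv}(P\cap F)$. Choose an inclusionwise minimal $S\subseteq M$ with $\bar x\notin\operatorname{conv}(P(S)\cap F)$. We call such a set *minimal for $\bar x$*. Either $|S|\le1$, or the half-spaces indexed by $S$ form a critical family. In both cases $|S|\le\eta(F)$, which proves (1).

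## 3 Multi-branch split closure characterization

In this section, we apply Theorem 1 to the sets (2). The bound is expressed in terms of subcubes.

A *subcube* $Q$ of $\{0,1\}^t$ is obtained by fixing the coordinates in a set $J(Q)\subseteq\{1,\dots,t\}$, which may be empty. Put $s(Q):=|J(Q)|$. A non-empty family $\mathcal Q$ of subcubes is *irredundant* if each $Q\in\mathcal Q$ has a *private vertex* $v(Q)$, meaning a point of $Q$ that lies in no other member. For $r\ge0$ and $t\ge1$, define
$$H(r,t):=\max_{\mathcal Q\text{ irredundant}}\ \sum_{Q\in\mathcal Q}\big(r+1-s(Q)\big),\qquad \kappa(r,t):=H(r,t)-r.\tag{4}$$

**Theorem 2** *For every $t$-branch split disjunction, (1) holds with $k=\kappa(r,t)$. Hence*
$$SC_t=\bigcap_{S\subseteq M,\ |S|\le\kappa(r,t)}SC_t(S).\tag{5}$$
*If $r\ge2t-1$, then $\kappa(r,t)=2^t(r-t+1)-r$.*

We first evaluate (4). The counting argument for this uses the first two terms of the sum in Ellis's proof [10] of Meshulam's bound [13] on irredundant families, applied to subcubes of different dimensions.

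**Lemma 4**

*(i) $\kappa(r,t)\ge1$, and $\kappa(r,t)$ is non-decreasing in $r$.*

*(ii) If $r\ge2t-1$, then $H(r,t)=2^t(r-t+1)$.*

*(iii) If $r<2t-1$, then*
$$2^t(r-t+1)+(2t-1-r)\ \le\ H(r,t)\ \le\ \frac{2^t(r+2)^2}{4(t+1)}.$$

Thus the closed formula for $\kappa(r,t)$ holds exactly when $r\ge2t-1$. Part (iii) also gives $\kappa(2,2)=3$.

**Lemma 5** *Let $F$ be of the form (2), and let $V$ be an affine subspace of dimension $\nu$ that meets $F$. Then $h(F\cap V)\le H(\nu,t)$.*

The next lemma allows us to replace the dimension by the rank.

**Lemma 6** *Let $F$ be of the form (2), let $S\subseteq M$, and let $R$ be the span of $\{a_i:i\in S\}$. Obtain $F'$ from $F$ by replacing $(\pi^j,\pi^j_0)$ with $(0,0)$ whenever $\pi^j\notin R$. Then $\operatorname{conv}(P(S')\cap F)=\operatorname{conv}(P(S')\cap F')$ for all $S'\subseteq S$.*

To prove Theorem 2, let $S$ be minimal for $\bar x$, with $|S|\ge2$. By Lemma 6, its half-spaces form a critical family for $(F',\bar x)$. These half-spaces and $F'$ are invariant under translation by $R^\perp$. Their intersections with $R$ therefore form a critical family for $F'\cap R$ and the orthogonal projection of $\bar x$ onto $R$. Theorem 1, Lemma 5 and Lemma 4(i) give
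$$|S|\le\eta(F'\cap R)\le\max_{\nu\le r(S)}\kappa(\nu,t)=\kappa(r(S),t)\le\kappa(r,t).\tag{6}$$
The bound $|S|\le\kappa(r,t)$ is trivial when $|S|\le1$. This proves (1), and intersecting over all $F$ proves (5). The last claim is Lemma 4(ii).

For $t=1$, (6) says that $|S|\le r(S)$. The rows of a minimal set are then linearly independent, and we recover the split closure theorem of [1].

## 4 Optimality of the bounds

In this section, $n=r$, and $F_t:=\{x\in\mathbb R^r: x_j\le0\ \vee\ x_j\ge1,\ j=1,\dots,t\}$. The polyhedra constructed below are non-empty polytopes, so their constraint matrices have rank $r$.

**Theorem 3** *Let $r>t\ge1$.*

*(i) There is a rational polytope $P\subseteq\mathbb R^r$ for which (1) fails with $F=F_t$ and $k=\kappa(r,t)-1$.*

*(ii) There are a rational polytope $P\subseteq\mathbb R^r$ and a point $\bar x\notin\operatorname{conv}(P\cap F_t)$ such that $\bar x\in\operatorname{conv}(P(S)\cap\mathbb Z^r)$ whenever $|S|<2^t(r-t+1)-r$.*

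*(iii) If also $r\ge2t-1$, then for every $N_I\supseteq\{1,\dots,t\}$ there is a program for which (5) fails with $\kappa(r,t)-1$ in place of $\kappa(r,t)$.*

The only case with $r\ge2t-1$ not covered here is $r=t=1$. There $\kappa=1$, and one constraint is clearly needed.

The examples are built from finite sets $T\subseteq F$ by means of the sets $\operatorname{conv}(T\setminus\{w\})$, as in Hoffman's treatment of Helly numbers [11]. Call a face of $\operatorname{conv}T$ *simplicial* if the points of $T$ on it are affinely independent.

**Lemma 7** *Let $T\subseteq F$ be finite, with $\nu:=\dim\operatorname{conv}T\ge1$. Assume that*

*(a) every point of $F\cap\operatorname{conv}T$ lies on a simplicial face of $\operatorname{conv}T$, and*

*(b) some facet of $\operatorname{conv}T$ is simplicial.*

*Then there are a non-empty polytope $P$, rational if $T$ is rational, and a point $\bar x\notin\operatorname{conv}(P\cap F)$ such that $\bar x\in\operatorname{conv}(P(S)\cap T)$ whenever $|S|<|T|-\nu$.*

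**Lemma 8** *Let $r>t$, and let $\mathcal Q$ be an irredundant family of proper subcubes that covers $\{0,1\}^t$. There is a rational set $T\subseteq F_t$ of size $\sum_{Q\in\mathcal Q}(r+1-s(Q))$ that satisfies (a) and (b) for $F=F_t$. If $\mathcal Q$ consists of the $2^t$ singletons, then $T$ can be chosen in $\mathbb Z^r$.*

For $r>t$, a family attaining $H(r,t)$ covers the cube, because otherwise a singleton could be added to increase the sum. Its members are proper, because the whole cube has value $r+1$ and two opposite facets have value $2r>r+1$. Lemmas 7 and 8 applied to this family prove (i), and applied to the singletons they prove (ii). Integer points satisfy every split disjunction, so $\operatorname{conv}(P(S)\cap\mathbb Z^r)\subseteq SC_t(S)$. Hence (iii) follows from (ii) and Lemma 4(ii).

## 5 Convex disjunctions and the mixed integer hull

In this section, we give two more applications of Theorem 1. The first extends the two-term theorem of [1] to any number of terms.

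**Theorem 4** *Let $F=D_1\cup\dots\cup D_q$, where $q\ge2$ and the $D_j$ are closed and convex. Then (1) holds with*
$$k=\min\{n(q-1),\ (r+1)(q-1),\ rq\}.\tag{7}$$
*If the $D_j$ are polyhedra, the same is true with closed convex hulls on both sides of (1). For all $2\le r\le n$ and $q\ge2$, the value (7) is best possible in both statements, even for polyhedral terms.*

For $q=2$, the value (7) is $n$ if $r=n$ and $r+1$ otherwise, as in [1]. For polyhedral terms, the bound $n(q-1)$ is essentially the theorem of [7]. Theorem 4 adds the exact dependence on the rank and allows non-polyhedral terms. It is the combination of the next three lemmas.

**Lemma 9** *For $F$ as in Theorem 4, every set that is minimal for some point has size at most (7).*

**Lemma 10** *If the $D_j$ are polyhedra, then (1) holds for closed convex hulls with $k$ as in (7).*

**Lemma 11** *Let $2\le r\le n$ and $q\ge2$. There are a system of rank $r$, polyhedra $D_1,\dots,D_q$, and a point $\bar x$ outside the closure of $\operatorname{conv}(P\cap F)$, such that $\bar x\in\operatorname{conv}(P(S)\cap F)$ whenever $|S|$ is less than (7).*

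In the second application, $F$ is the set of all mixed integer points. We use the theorem of Averkov and Weismantel [2] that
$$h(\mathbb Z^p\times\mathbb R^d)=2^p(d+1)\qquad(p,d\ge0).\tag{8}$$

**Theorem 5** *Let $F=\mathbb Z^p\times\mathbb R^d$, with $p,d\ge1$ and $n=p+d$. Then (1) holds with $k=2^p(d+1)-n$, and no smaller $k$ works for all rational polytopes.*

For comparison, the argument of [2] gives $2^p(d+1)-1$ constraints per valid inequality. The theorem of [7], applied to lattice-free polyhedra with up to $2^p$ facets, gives $n(2^p-1)$.

**Lemma 12** $\eta(\mathbb Z^p\times\mathbb R^d)=2^p(d+1)-p-d$.

The upper bound in Theorem 5 follows from Lemma 12 and Theorem 1. The lower bound is Theorem 3(ii) with $t=p$ and $r=n$, because $\mathbb Z^n\subseteq F\subseteq F_p$.

## 6 Conclusion

The decomposition of the split closure is a special case of a bound for arbitrary closed disjunctions, given by Helly numbers minus dimensions. For the $t$-branch split closure, this bound is exact whenever $r\ge2t-1$.

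Two cases remain open. For $t<r<2t-1$, the number $\kappa(r,t)$ is exact for a single disjunction, but for the closure we only know that the answer lies between $2^t(r-t+1)-r$ and $\kappa(r,t)$. For $r\le t$, we have proved that the bound for a single disjunction is exact only when $r=t\le2$. It would also be useful to have a closed formula for $H(r,t)$ when $r<2t-1$.

## A Proofs

**Proof of Lemma 1:**

For a family $C_1,\dots,C_m$, write $X:=F\cap\bigcap_iC_i$ and $X_k:=F\cap\bigcap_{i\ne k}C_i$. The conditions $0\in\operatorname{conv}X_k$ are witnessed by finitely many points. Intersecting each $C_i$ with a closed ball that contains these points gives a critical family of compact sets.

Among all critical families of $m$ compact sets for $(F,0)$, choose one for which $V:=\operatorname{span}X$ has the largest dimension. Here $\operatorname{span}\emptyset=\{0\}$.

*Claim.* $0\in\operatorname{conv}(X_k\cap V)$ for every $k$.

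*Proof of claim.* Suppose this fails, say for $k=1$. The set $K:=\operatorname{conv}(X_1\cap V)$ is compact, possibly empty. Choose an open convex set $U\supseteq K$ with $0\notin U$.

The set $Z:=X_1\setminus U$ is compact and disjoint from $V$. It is non-empty because $0\in\operatorname{conv}X_1$. It is disjoint from $C_1$ because $X_1\cap C_1=X\subseteq V$. Let $z\in Z$ be nearest to $C_1$, at distance $\sigma>0$. Every point of $X_1$ at distance less than $\sigma$ from $C_1$ lies in $U$.

Case 1. Some $y\in X_1\setminus V$ is at distance less than $\sigma$ from $C_1$.

Let $C_1':=\operatorname{conv}(C_1\cup\{y\})$. The distance to $C_1$ is a convex function, so it is less than $\sigma$ on $C'_1$. Hence $X_1\cap C_1'\subseteq U$, and $0\notin\operatorname{conv}(X_1\cap C'_1)$.

Case 2. There is no such $y$.

Let $C_1':=\operatorname{conv}(C_1\cup\{z\})$. Every point of $C_1'$ other than $z$ is at distance less than $\sigma$ from $C_1$. Hence $X_1\cap C_1'\subseteq(X_1\cap V)\cup\{z\}$. A convex combination of these points lies outside $V$ if $z$ has positive weight, and lies in $K$ otherwise. Again $0\notin\operatorname{conv}(X_1\cap C'_1)$.

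In both cases $C_1',C_2,\dots,C_m$ is a critical family of compact sets, since enlarging $C_1$ preserves the conditions $0\in\operatorname{conv}X_k$. The set $X_1\cap C_1'$ contains $X$ and a point outside $V$. This contradicts the choice of the family and proves the claim.

By the claim, the sets $C_i\cap V$ form a critical family with the same set $X$. The affine hull of $F\cap V$ contains $0$ and $X$, so it equals $V$, and $V\in\mathcal V(F)$. If $V=\{0\}$, the claim gives $0\in F$. Since $0$ lies in every $C_i$, this would give $0\in X$, a contradiction. □

**Proof of Lemma 2:**

Let $u$ be a unit vector. Since $\alpha$ is extreme, one of the vectors $\alpha\pm\epsilon u$ violates $\gamma^Tx\ge1$ for some $x\in X$. So there are $x\in X$ and $\delta$ with
$$0\le\alpha^Tx-1<\delta<\epsilon|u^Tx|.$$
The same pair $(x,\delta)$ works for all unit vectors near $u$. By compactness of the sphere, finitely many pairs serve for all $u$. Let $\hat X$ be the finite set of the corresponding vectors $x/\delta$. For every unit vector $u$, some $\hat x\in\hat X$ has $|u^T\hat x|>1/\epsilon$. In particular, $\hat X$ spans $\mathbb R^\nu$.

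Choose $\hat y^j=y^j/\delta_j\in\hat X$, for $j=1,\dots,\nu$, to maximize $|\det(\hat y^1,\dots,\hat y^\nu)|$, as in the usual construction of an Auerbach basis. Let $u^1,\dots,u^\nu$ be the dual basis. Then $(u^j)^Ty^l=0$ for $l\ne j$, and $(u^j)^Ty^j=\delta_j>\alpha^Ty^j-1$.

By Cramer's rule and maximality, $|(u^j)^T\hat x|\le1$ for all $\hat x\in\hat X$. Taking $u=u^j/\|u^j\|$ above gives $1/\epsilon<1/\|u^j\|$. □

**Proof of Lemma 3:**

Identify $V$ with $\mathbb R^\nu$, and define $X$ and $X_k$ as in the proof of Lemma 1. Consider the closed convex set $\{\gamma\in V:\gamma^Tx\ge1\ \forall x\in X\}$. It is non-empty because $\operatorname{conv}X$ is compact and misses $0$. It contains no line because $X$ spans $V$. Hence it has an extreme point $\alpha$.

Since $0\in\operatorname{conv}X_k$, there is $w^k\in X_k$ with $\alpha^Tw^k\le0$. Choose $\epsilon>0$ with $2\nu\epsilon\|w^k\|<1$ for all $k$, and take $y^j$ and $u^j$ from Lemma 2. For $j=1,\dots,\nu$, define
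$$\alpha^j:=\alpha+\nu u^j-\sum_{l=1}^\nu u^l,\qquad G_j:=\{x\in V:(\alpha^j)^Tx<1\}.$$

The average of the $\alpha^j$ is $\alpha$, so no point of $X$ lies in every $G_j$. Thus the $m+\nu$ convex sets $C_1,\dots,C_m,G_1,\dots,G_\nu$ have no common point in $F\cap V$. We check that none of them can be dropped.

If $C_k$ is dropped, the remaining sets contain $w^k$. Indeed, $\|\alpha^j-\alpha\|\le2\nu\epsilon$ gives $(\alpha^j)^Tw^k<1$ for all $j$.

If $G_l$ is dropped, the remaining sets contain $y^l$. Indeed, $y^l\in X$, and for $j\ne l$ we have $(\alpha^j)^Ty^l=\alpha^Ty^l-(u^l)^Ty^l<1$.

All the points $w^k$ and $y^l$ lie in $F\cap V$. Hence $h(F\cap V)\ge m+\nu$. □

**Proof of Lemma 4:**

(i) The whole cube is an irredundant family of value $r+1$. Raising $r$ by one raises the value of every family by at least one.

For (ii) and (iii), we first show that every irredundant family satisfies
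$$\sum_{Q\in\mathcal Q}\frac{t+1}{s(Q)+1}\le2^t.\tag{9}$$
Let each $Q$ give weight $1$ to $v(Q)$, and weight $1/(s(Q)+1)$ to each of the $t-s(Q)$ neighbours of $v(Q)$ in $Q$. The total weight given by $Q$ is $(t+1)/(s(Q)+1)$. It remains to see that each vertex receives at most $1$.

A vertex $v(Q)$ lies in no other member, so it receives exactly $1$. Suppose another vertex $x$ receives weight from $Q_1,\dots,Q_N$. Then $v(Q_l)$ differs from $x$ in one coordinate $j_l$, and these coordinates are distinct. For $l\ne l'$ we have $x\in Q_{l'}$ and $v(Q_l)\notin Q_{l'}$, so $j_l\in J(Q_{l'})$. Hence $s(Q_{l'})\ge N-1$, and each of the $N$ weights is at most $1/N$. This proves (9).

Put $g(s):=(r+1-s)(s+1)$. From (9),
$$H(r,t)\le\frac{2^t}{t+1}\max_{s\in\{0,\dots,t\}}g(s).$$

(ii) We have $g(t)-g(s)=(t-s)(r-t-s)$, which is non-negative when $s\le t-1$ and $r\ge2t-1$. Hence $H(r,t)\le2^t(r-t+1)$. The $2^t$ singletons attain this value.

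(iii) The upper bound follows from $g(s)\le(r+2)^2/4$. For the lower bound, take the $t$ edges through the origin and the $2^t-t-1$ singletons that they do not cover. This family is irredundant, and its value is
$$t(r-t+2)+(2^t-t-1)(r-t+1)=2^t(r-t+1)+2t-1-r.\qquad\square$$

**Proof of Lemma 5:**

Let $G_j^0$ and $G_j^1$ be the two terms of the $j$th split, intersected with $V$. Let $C_1,\dots,C_m$ be convex sets with no common point in $F\cap V$. We may assume that they lie in $V$.

For $v\in\{0,1\}^t$, the sets $C_1,\dots,C_m,G_1^{v_1},\dots,G_t^{v_t}$ have empty intersection. Helly's theorem in $V$ gives index sets $I_v$ and $J_v$ with $|I_v|+|J_v|\le\nu+1$ and
$$\bigcap_{i\in I_v}C_i\ \cap\bigcap_{j\in J_v}G_j^{v_j}=\emptyset.\tag{10}$$
Let $Q_v$ be the subcube through $v$ with $J(Q_v)=J_v$. These subcubes cover $\{0,1\}^t$. Choose a minimal subcover $\{Q_v:v\in B\}$, which is then irredundant. The set $I:=\bigcup_{v\in B}I_v$ satisfies
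$$|I|\le\sum_{v\in B}(\nu+1-s(Q_v))\le H(\nu,t).$$

Let $x\in F\cap V$. Then $x\in\bigcap_jG_j^{u_j}$ for some $u\in\{0,1\}^t$, and $u\in Q_v$ for some $v\in B$. By (10), $x\notin C_i$ for some $i\in I_v$. So the sets indexed by $I$ have no common point in $F\cap V$. □

**Proof of Lemma 6:**

One inclusion follows from $F\subseteq F'$. For the other, note that each $\pi^j\notin R$ is orthogonal only to a proper subspace of $R^\perp$. Hence there is $\ell\in R^\perp$ with $(\pi^j)^T\ell\ne0$ for all such $j$.

Let $x\in P(S')\cap F'$. The points $x\pm\lambda\ell$ lie in $P(S')$ and satisfy the splits with $\pi^j\in R$. For large $\lambda$ they also satisfy the other splits. So $x$ is the midpoint of two points of $P(S')\cap F$. □

**Proof of Lemma 7:**

Let $Y$ be the set of points of $T$ on a simplicial facet, so that $|Y|=\nu$. Let $W:=T\setminus Y$. For each $w\in W$, take a system of inequalities that describes $\operatorname{conv}(T\setminus\{w\})$, rational if $T$ is rational. Define $P$ by the union of these systems. Each constraint is satisfied by all of $Y$ and is violated by at most one point of $W$.

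Let $x\in P\cap F$. By (a), $x$ lies on a face $\operatorname{conv}T'$, where $T'$ is the set of points of $T$ on that face and is affinely independent. For each $w\in W$, the point $x$ is a convex combination of $T\setminus\{w\}$, and this combination can only use points of the face. So the barycentric coordinates of $x$ with respect to $T'$ vanish on $T'\cap W$. Hence $\operatorname{conv}(P\cap F)\subseteq\operatorname{conv}Y$.

Let $y$ be the barycentre of $Y$, and let $z$ be in the relative interior of $\operatorname{conv}T$. For each $w\in W$, the set $\operatorname{conv}(Y\cup\{w\})$ is a $\nu$-simplex with facet $\operatorname{conv}Y$. Within $\operatorname{aff}T$, it lies on the same side of this facet as $z$. For small $\epsilon>0$, the point $\bar x:=y+\epsilon(z-y)$ therefore lies in all these simplices, but not in $\operatorname{conv}Y$.

If $|S|<|W|$, then $P(S)$ contains $Y\cup\{w\}$ for some $w\in W$. Hence $\bar x\in\operatorname{conv}(P(S)\cap T)$. □

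**Proof of Lemma 8:**

Let $Q\in\mathcal Q$ have private vertex $v=v(Q)$. Let $B_Q$ be the set of $x\in\mathbb R^r$ such that, for $j=1,\dots,t$,
$$\begin{cases}x_j=v_j&\text{if }j\in J(Q),\\ -1/t<x_j<0&\text{if }j\notin J(Q),\ v_j=0,\\ 1<x_j<1+1/t&\text{if }j\notin J(Q),\ v_j=1.\end{cases}$$
Then $B_Q\subseteq F_t$, and $B_Q$ is relatively open in an affine subspace of dimension $r-s(Q)$. Choose a set $T_Q$ of $r+1-s(Q)$ affinely independent rational points in $B_Q$. Let $T:=\bigcup_QT_Q$.

We show that (a) holds for every such choice. Define
$$\varphi_Q(x):=\sum_{j\in J(Q),\,v_j=0}x_j+\sum_{j\in J(Q),\,v_j=1}(1-x_j).$$
This function vanishes on $B_Q$. On $B_{Q'}$ with $Q'\ne Q$, every summand exceeds $-1/t$, and one summand is at least $1$ because $v(Q')\notin Q$. So $\varphi_Q>0$ on $B_{Q'}$. It follows that the sets $T_Q$ are disjoint, and that $\varphi_Q\ge0$ defines the simplicial face $\operatorname{conv}T_Q$ of $\operatorname{conv}T$.

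Let $x\in F_t\cap\operatorname{conv}T$. Define $u\in\{0,1\}^t$ by $u_j=0$ if $x_j\le0$, and $u_j=1$ if $x_j\ge1$. Some $Q\in\mathcal Q$ contains $u$. Then $\varphi_Q(x)\le0$, so $x\in\operatorname{conv}T_Q$. This proves (a).

For (b), we perturb the last coordinate of each point. Since $r>t$, a small perturbation keeps each $T_Q$ affinely independent and inside $B_Q$. Let $E$ be the affine hull of the projection of $T$ onto the first $r-1$ coordinates. Each $\operatorname{aff}T_Q$ contains a line parallel to the last axis, so $\operatorname{aff}T=E\times\mathbb R$. Let $\nu:=\dim E+1$.

The projections of any $\nu+1$ points $x^0,\dots,x^\nu$ of $T$ are affinely dependent. For each such set of points, fix a non-zero affine dependence $(\lambda_0,\dots,\lambda_\nu)$ of the projections. Choose a rational perturbation for which $\sum_i\lambda_ix^i_r\ne0$ in each of these finitely many cases. Then no graph of an affine function on $E$ contains $\nu+1$ points of $T$.

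Since $\operatorname{conv}T$ is bounded, it has a facet that is not parallel to the last axis, and so lies on such a graph. This facet has dimension $\nu-1$ and contains at most $\nu$ points of $T$. Hence it is simplicial.

If all members of $\mathcal Q$ are singletons, the first $t$ coordinates of every point are $0$ or $1$. Multiplying the other coordinates by a common denominator makes $T$ integral and preserves $F_t$, (a) and (b). □

**Proof of Lemma 9:**

We first bound $\eta$. In a space of dimension $\nu$, let finitely many convex sets have no common point in a union of $q$ convex terms. If they have no common point at all, Helly's theorem selects at most $\nu+1$ of them with this property. Otherwise, apply Helly's theorem to these sets together with one term. The subfamily obtained must include the term, so at most $\nu$ of the sets exclude that term. The Helly number of the union is thus at most $\max\{\nu+1,\nu q\}$. Applying this to all affine sections, a union of $q\ge2$ convex sets in dimension $n'\ge1$ has
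$$\eta\le n'(q-1).\tag{11}$$

Now let $S$ be minimal for $\bar x$. We may assume $|S|\ge2$. Intersect the $D_j$ with a closed ball that contains finite sets of points witnessing $\bar x\in\operatorname{conv}(P(S\setminus\{i\})\cap F)$ for all $i\in S$. The set $S$ stays minimal, and the $D_j$ are now compact. So there is $\alpha$ with $\alpha^Tx<\alpha^T\bar x$ for all $x\in P(S)\cap F$.

Let $\Lambda x:=(Ax,\alpha^Tx)$. The image of $\Lambda$ has dimension at most $\min\{n,r+1\}$, and $\Lambda F$ is a union of $q$ compact convex sets. In this image, the half-spaces $\{y:y_i\le b_i\}$, for $i\in S$, form a critical family for $(\Lambda F,\Lambda\bar x)$. Indeed, $\Lambda$ preserves convex combinations, and the last coordinate separates $\Lambda\bar x$ from $\Lambda(P(S)\cap F)$. Theorem 1 and (11) give $|S|\le\min\{n,r+1\}(q-1)$.

For the last bound, let $K_j:=\{Ax:x\in D_j,\ \alpha^Tx\ge\alpha^T\bar x\}$. This is a convex subset of the $r$-dimensional space $A\mathbb R^n$. The half-spaces $\{y:y_i\le b_i\}$, for $i\in S$, have the common point $A\bar x$, but none in $K_j$. By Helly's theorem, those indexed by some $S_j\subseteq S$ with $|S_j|\le r$ have no common point in $K_j$.

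Let $S':=\bigcup_jS_j$. Then $\alpha^Tx<\alpha^T\bar x$ on $P(S')\cap F$. By minimality $S=S'$, so $|S|\le rq$. □

**Proof of Lemma 10:**

Write $D_j=\{x:D^jx\le d^j\}$, and let $\bar x$ lie outside the closure of $\operatorname{conv}(P\cap F)$. Choose $\alpha$ and $\beta$ with $\alpha^T\bar x>\beta$ and $\alpha^Tx<\beta$ on $P\cap F$. If $P\cap F$ is empty, take $\alpha=0$ and $\beta=-1$.

Each system $Ax\le b$, $D^jx\le d^j$, $\alpha^Tx\ge\beta$ is infeasible. By Farkas' lemma, these systems stay infeasible when a small $\epsilon>0$ is added to all entries of $b$ and $d^j$. Denote the relaxed sets by $P^\epsilon$ and $F^\epsilon$. Then $\bar x\notin\operatorname{conv}(P^\epsilon\cap F^\epsilon)$.

By Lemma 9, there is $S$ of size at most (7) with $\bar x\notin\operatorname{conv}(P^\epsilon(S)\cap F^\epsilon)$. For some $\delta>0$, the set $P^\epsilon(S)\cap F^\epsilon$ contains the ball of radius $\delta$ around every point of $P(S)\cap F$. Its convex hull therefore contains the closure of $\operatorname{conv}(P(S)\cap F)$, and so this closure misses $\bar x$. □

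**Proof of Lemma 11:**

Case 1. $r=n$.

Since $n\ge2$, there are closed half-spaces $D_1,\dots,D_q$ that cut pairwise disjoint full-dimensional caps from the unit ball. Let $T_j$ consist of $n$ affinely independent points of the ball on the boundary of $D_j$, and let $T:=\bigcup_jT_j$. Then $D_j\cap\operatorname{conv}T=\operatorname{conv}T_j$, and this is a simplicial facet. Lemma 7 applies with $|T|-\nu=n(q-1)$. The set $\operatorname{conv}(P\cap F)$ is closed because $P$ is a polytope.

Case 2. $r<n$.

It suffices to treat $n=r+1$, since we can then take the product with $\mathbb R^{n-r-1}$. Write points as $(x,z)\in\mathbb R^r\times\mathbb R$.

If $q\le r+1$, partition the vertex set $Y$ of an $r$-simplex in $\mathbb R^r$ into non-empty parts $Y_1,\dots,Y_q$. If $q>r+1$, let $Y$ consist of $q$ points of the unit sphere that affinely span $\mathbb R^r$, and let the $Y_j$ be its singletons.

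The affine functions that vanish on $Y_j$ form a vector space of dimension $m_j:=r+1-|Y_j|$. Those that are positive on $Y\setminus Y_j$ form a non-empty open subset of it. This subset therefore contains a basis $\psi_{j1},\dots,\psi_{jm_j}$.

Define $P$ by all the constraints $\psi_{ji}(x)\ge0$. Their number is $(r+1)(q-1)$ if $q\le r+1$, and $rq$ otherwise. In both cases it equals (7). For fixed $j$, the $\psi_{ji}$ are linearly independent and have a common zero, so their linear parts are linearly independent. This shows that the rank is $r$ when $q>r+1$. When $q\le r+1$, the rank is $r$ because the span of all the $\psi_{ji}$ contains every barycentric coordinate of the simplex.

Near a point of $Y_j$, choose $w^{ji}$ with $\psi_{ji}(w^{ji})<0$ and $\psi_{ji'}(w^{ji})=0$ for $i'\ne i$. If $w^{ji}$ is close enough to that point, it satisfies all the other constraints. Let
$$D_j:=\operatorname{conv}\big((Y_j\times\{0\})\cup\{(w^{ji},1):i=1,\dots,m_j\}\big).$$
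The function $\sum_i\psi_{ji}$ is non-negative on $P$, zero on $Y_j$, and negative at each $w^{ji}$. Hence $z=0$ on $P\cap F$.

Let $y$ be an interior point of $\operatorname{conv}Y$. For small $\epsilon>0$, the point $\bar x:=(y,\epsilon)$ lies in $\operatorname{conv}((Y\times\{0\})\cup\{(w^{ji},1)\})$ for every pair $(j,i)$. So $\bar x\in\operatorname{conv}(P(S)\cap F)$ as soon as $S$ omits one constraint. □

**Proof of Lemma 12:**

Let $F=\mathbb Z^p\times\mathbb R^d$ and $V\in\mathcal V(F)$. After translating by a point of $F$, we may assume that $V$ is a linear subspace spanned by points of $F$. Project $V$ onto the first $p$ coordinates. The kernel has some dimension $d'\le d$, and the image $V'$ has some dimension $p'\le p$.

The space $V'$ is spanned by integer points, so $V'\cap\mathbb Z^p$ is a lattice of rank $p'$. The set $F\cap V$ is the preimage of this lattice in $V$, so it is linearly isomorphic to $\mathbb Z^{p'}\times\mathbb R^{d'}$. By (8),
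$$h(F\cap V)-\dim V=2^{p'}(d'+1)-p'-d'.$$
This expression is non-decreasing in the non-negative integers $p'$ and $d'$. So the maximum is attained at $V=\mathbb R^n$. □

## B Examples of cross disjunctions

Both examples use the disjunction $(x_1\le0\vee x_1\ge1)\wedge(x_2\le0\vee x_2\ge1)$.

The first has rank $3$ and attains $\kappa(3,2)=5$. In the table, each integer point violates the constraint next to it and satisfies the other four.

| Constraint | Point |
|---|---|
| $x_3\le2(x_1+x_2)$ | $(0,0,1)$ |
| $x_3\le2(1-x_1+x_2)$ | $(1,0,1)$ |
| $x_3\le2(1+x_1-x_2)$ | $(0,1,1)$ |
| $x_3\le1$ | $(1,1,2)$ |
| $x_3\ge2(x_1+x_2-1)$ | $(1,1,1)$ |

The first three constraints give $x_3\le0$ on three terms of the disjunction. The last two exclude the term $x_1,x_2\ge1$. So $x_3\le0$ is a cross cut, and it cuts off $\bar x=(\frac13,\frac13,\frac13)$.

The points $(0,0,0)$, $(1,0,0)$ and $(0,1,0)$ satisfy all five constraints. The point $\bar x$ lies in the convex hull of these three points and any one point of the table. Hence $\bar x\in SC_2(S)$ whenever $|S|\le4$.

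The second example has rank $2$ and attains $\kappa(2,2)=3$ for a single disjunction. A planar cross cut that needs three constraints also appears in [6]. Take
$$x_1+x_2\le\tfrac32,\qquad x_2\le1,\qquad 3x_1+2x_2\ge3.$$
If $x_2\ge1$, these constraints force $\frac13\le x_1\le\frac12$. So $x_2\le0$ is valid for the disjunction, and it cuts off $\bar x=(1,\frac13)$.

Dropping the first, second or third constraint admits the point $(1,1)$, $(0,\frac32)$ or $(0,1)$, respectively. Each of these satisfies the disjunction, as do the feasible points $(1,0)$ and $(\frac32,0)$. In each case $\bar x$ lies in the convex hull of the new point and these two feasible points.
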